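# Quantum capacity sets the noise threshold for efficient Pauli learning with a polynomial-size memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A noisy quantum memory can save an exponential factor in the number of experiments needed to identify an $n$-qubit Pauli channel and still leave that number exponential. Here we ask when adding more noisy qubits makes it polynomial, assuming independent memory noise and ideal operations. For memories of polynomial size the answer is set by the quantum capacity. If the noise has positive capacity, $O(n)$ channel uses suffice. For any zero-capacity noise followed by a fixed amount of extra loss or depolarization, $2^{\Omega(n/\log n)}$ are needed. For announced qubit loss above one half, and learners that measure after every use, we find this exponent with its leading constant. If the noise is antidegradable and mixed with any amount of depolarization, exponentially many uses are needed for every memory size and encoding. This covers depolarizing noise with eigenvalue $\eta<2/3$, including a range in which the memory gives an exponential advantage. The lower bounds come from strong converses for quantum communication that remain effective at zero rate.

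## Introduction

Identifying the one non-trivial eigenvalue of an $n$-qubit Pauli channel is a standard example of what a quantum memory does for a learner. The task takes $\Omega(2^n)$ channel uses without memory and $O(n)$ with $n$ perfect memory qubits [1–3].

Noise interpolates between these costs. Cotler, Gong and Kannan studied noise on the coupling to the unknown system [4]. Chen et al. placed the noise on the memory and allowed arbitrary encodings into $m$ qubits [5]. For Pauli noise with eigenvalues $\lambda_X,\lambda_Y,\lambda_Z$, they showed that probes with a maximally mixed memory marginal have no exponential advantage when $\lambda_X^2+\lambda_Y^2+\lambda_Z^2\le1$. A revised version shows that this boundary is attained, and that an exponential advantage survives every announced loss probability below one [6]. These works ask whether the cost is exponentially smaller than $2^n$. Their model also raises a different question, because $m$ is free: *when can a larger memory make the cost polynomial?*

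Vanishing quantum capacity does not settle this. A learner can repeat failed rounds, so storing $n$ qubits with fidelity $1/\mathrm{poly}(n)$ would be enough. The "pretty strong" converse [7] does not exclude such fidelities. The recent exponential strong converses [8–10] concern a fixed positive rate $n/m$. The finite-length bounds in refs. [8,9] contain an error $\exp(-ck^2/m)$ with $k\le n$, and are empty once $m\gg n^2$. Bounds that decay as a power of the code dimension at every length are known for channels with positive partial transpose (PPT) [11] and for a recent generalization of that class [12].

Here we prove three converses at zero rate, each for arbitrary encoders and decoders. The first applies to any zero-capacity channel followed by extra loss and depends only logarithmically on $m$. It locates the threshold for efficient learning with a polynomial-size memory. The second gives the exact leading exponent for announced loss above one half. The third does not depend on $m$ at all, and applies to any antidegradable channel mixed with depolarization.

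## Results

### Learning with a large noisy memory

Let $d=2^n$. The unknown channel is
$$\Lambda_{P,s}(\rho)=\frac{I+s\,\mathrm{tr}(P\rho)\,P}{d},$$
where $P$ is a uniformly random non-identity Pauli string and $s=\pm1$ is a uniformly random sign. The memory has $m$ cells. During each use, every cell independently undergoes a known finite-dimensional channel $\mathcal M:A\to B$. All other operations are ideal, and classical storage is free. We count channel uses, not computing time.

Let $M(n,m)$ be the least number of uses that identifies $P$ with probability $0.9$, for adaptive protocols that measure system and memory after every use. This is the model of ref. [5]. Let $M_{\rm coh}(n,m)$ be the same number for protocols that may also carry quantum data from use to use, in the system and the $m$ cells.

For a state $\psi$ of an $n$-qubit system $R$ and the memory, write $\rho=(\mathrm{id}\otimes\mathcal M^{\otimes m})(\psi)$ and $\sigma=\mathrm{tr}_R\,\rho$. With $\Phi$ the maximally entangled projector of local dimension $d$, define
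$$K(\rho)=\mathrm{tr}\bigl[\rho\,\sigma^{-1/2}\rho\,\sigma^{-1/2}\bigr],\qquad K=\max_\psi K(\rho),\qquad F=\max_{\psi,\mathcal R}\mathrm{tr}\bigl[\Phi\,(\mathrm{id}\otimes\mathcal R)(\rho)\bigr],$$
where $\mathcal R$ ranges over decoding channels. Thus $K$ is the Rényi-2 quantity of ref. [5], and $F$ is the best fidelity for storing $n$ halves of Bell pairs. They bound the cost of learning (Methods):
$$M\ \ge\ \frac{d}{2K}\ \ge\ \frac1{2F},\qquad M_{\rm coh}\ \ge\ \sqrt{\frac dK}\ \ge\ \frac1{\sqrt F}.\tag{1}$$
Below, $\mathcal D$ denotes the channel that outputs the maximally mixed state.

### A threshold at the quantum capacity

**Theorem 1.** *Let $\mathcal N$ be a finite-dimensional channel with zero quantum capacity and output dimension $b$. Let $\mathcal M$ be $\mathcal N$ followed by announced loss with probability $\delta\in(0,1)$, or let $\mathcal M=(1-\delta)\mathcal N+\delta\mathcal D$. For all $n$ and $m$,*
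$$F\le\frac{64}{\delta}\exp\left[-\frac{\delta\,n}{64\log_2\bigl(e\,b^2(1+m/n)\bigr)}\right].\tag{2}$$

The proof adapts the quantum blowing-up argument of Beigi and Tomamichel [9]. The new step uses the extra loss to damp the components of the decoded state that involve many cells. The required polynomial degree then no longer grows with $m$.

**Corollary.** *Fix a qubit Pauli channel with eigenvalues $\boldsymbol\lambda$, and let the memory noise have eigenvalues $t\boldsymbol\lambda$ with $0<t\le1$. Let $t_Q$ be the supremum of those $t\in[0,1]$ for which the quantum capacity is zero.*

*(a) If $t>t_Q$, then $M=O(n)$ with $m=O(n)$.*

*(b) If $t<t_Q$, then $M$ and $M_{\rm coh}$ are at least $2^{\Omega(n/\log n)}$ for every polynomial $m$. Polynomially many uses require $m\ge2^{\Omega(n/\log n)}$.*

For (b), choose a zero-capacity point $t'>t$ and apply equations (1) and (2) with $\delta=1-t/t'$. Part (a) holds for any noise of positive capacity (Methods).

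For depolarizing noise, $\boldsymbol\lambda=(\eta,\eta,\eta)$, the capacity threshold satisfies $2/3\le\eta_Q\le0.748$ [13,14]. It lies strictly above the value $1/\sqrt3$ at which Bell probes lose their advantage.

### The exact cost under announced loss

The logarithm in equation (2) cannot be removed in general.

**Theorem 2.** *Let each memory qubit be lost with probability $\varepsilon\in(1/2,1)$, the losses being announced. Let $m=\lceil n^\beta\rceil$ with fixed $\beta>1$. As $n\to\infty$, both $\log_2M$ and $\log_2(1/F)$ equal*
$$(1+o(1))\,\frac{n}{(\beta-1)\log_2n}\,\log_2\frac{\varepsilon}{1-\varepsilon}.\tag{3}$$

For example, $n^2$ qubits with loss $2/3$ give $M=2^{(1+o(1))n/\log_2n}$.

The optimal protocol stores about $\log_2(m/n)$ qubits in the position of each of several excitations and protects these blocks with an outer code. The single-excitation block is that of ref. [6], and related codes appear in ref. [15]. With $m=O(n2^n)$, one block holds all $n$ qubits and $O(n)$ uses suffice. For announced loss, a large enough memory therefore does make learning efficient.

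### Noise that no memory size overcomes

Any admixture of depolarization removes this possibility. Recall that $\mathcal N$ is antidegradable if it is a marginal of a channel $A\to BB'$ whose outputs are invariant under exchanging $B$ and $B'$.

**Theorem 3.** *(a) Let $\mathcal M=(1-\delta)\mathcal N+\delta\mathcal D$, with $\mathcal N$ finite-dimensional and antidegradable and $\delta\in(0,1)$. There is $\omega\in(0,1)$, depending only on $\mathcal M$, such that for all $n$ and $m$*
$$K\le d^{1-\omega},\qquad F\le d^{-\omega/(1+\omega)},\qquad M\ge\tfrac12\,2^{\omega n},\qquad M_{\rm coh}\ge2^{\omega n/2}.\tag{4}$$

*(b) For depolarizing noise with $1/2<\eta<2/3$, form the triangle with sides*
$$1,\qquad g=\frac{2\eta^2}{1-\eta},\qquad h=\frac{1+6\eta}{3},$$
*and let $\varphi_1,\varphi_g$ be the angles opposite the sides $1$ and $g$. Then equation (4) holds with $\omega=\varphi_1/\varphi_g$.*

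The triangle collapses at $\eta=2/3$, where the channel is the optimal cloner [13]. At $\eta=1/\sqrt3$ one has $g^2=1+h$, so $\varphi_g=2\varphi_1$. At the threshold of ref. [5], every protocol in that model therefore needs at least $2^{n/2-1}$ uses.

Random stabilizer codes give an upper bound.

**Proposition 4.** *Let the memory noise be a qubit Pauli channel whose error probabilities $p_a$ have Shannon entropy above one bit, and suppose $\lambda_X^2+\lambda_Y^2+\lambda_Z^2>1$. Let $\theta\in(0,1)$ solve $\sum_ap_a(2p_a)^\theta=1$. With $m=O(n)$, both $M$ and $1/F$ are at most $2^{\theta n+O(\sqrt n)}$.*

For $1/\sqrt3<\eta<2/3$ the memory thus gives an exponential advantage, and yet the cost is exponential for every $m$. The table lists the resulting bounds on the exponent $\frac1n\log_2M$, rounded outwards.

| $\eta$ | Lower bound, any memory | Upper bound, $m=O(n)$ |
|---|---|---|
| 0.60 | 0.38 | 0.81 |
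| 0.63 | 0.23 | 0.59 |
| 0.65 | 0.13 | 0.47 |

At $\eta=0.65$, Proposition 4 gives $F>d^{-1/2}$ for large $n$. The bounds $F\le1/d$ and $F\le d^{-1/2}$ of refs. [11,12] therefore cannot cover this channel.

## Discussion

Gaining from a memory and learning efficiently with it have different thresholds. The first can lie well inside the region where storage is impossible [5,6]. For memories of polynomial size, the second is the quantum capacity threshold. Beyond it, the value of a very large memory depends on the kind of noise. Announced loss above one half can be traded against memory size at the rate of equation (3). Depolarization with $\eta<2/3$ leaves the cost exponential at any size.

Three questions remain open. For $2/3\le\eta<\eta_Q$, we exclude efficient learning only for memories smaller than $2^{cn/\log n}$, for some $c>0$. We do not treat the point $\eta=\eta_Q$ itself. Finally, the exponent for depolarizing noise is only bounded, by $\omega$ and $\theta$.

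## Methods

### Detection bound

Call an operator $T\ge0$ on $RB^m$ a *test* if $\mathrm{tr}_RT=I/d$. By the Choi correspondence, tests are exactly the operators $(\mathrm{id}\otimes\mathcal R^\dagger)(\Phi)$. Hence $T\le I$ and $F=\max\mathrm{tr}(\rho T)$. The operator $\sigma^{-1/2}\rho\sigma^{-1/2}/d$ can be completed to a test outside the support of $\sigma$, so $K\le dF\le d$.

Following ref. [5], compare $\Lambda_{P,s}$ with the null channel $\mathcal D$. One use outputs
$$\frac Id\otimes\sigma+\frac sd\,P\otimes\tau_P,\qquad\tau_P=\mathrm{tr}_R[(P\otimes I)\rho].$$
Put $\chi_P=\|\sigma^{-1/4}\tau_P\sigma^{-1/4}\|_2^2$. Pauli orthogonality gives $\sum_{P\ne I}\chi_P=dK(\rho)-1$. Since $K\le d$, it follows that $\mathbb E_P\chi_P\le K/d$.

*Measurement after every use.* The likelihood ratio of a transcript is $\prod_t(1+sy_t)$ with $|y_t|\le1$. Given the past, the null expectation of $y_t^2$ is at most $\chi_P$, because measurements contract the quantum $\chi^2$ divergence [16]. The average of the ratio over $s$ is at least
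$$\prod_t(1-y_t^2)^{1/2}\ge1-\sum_ty_t^2.$$
The error probability is therefore at least its null value minus $MK/d$. Under the null channel the answer is independent of $P$, so the success probability is at most $1/(d^2-1)+MK/d$.

*Data carried between uses.* Consider hybrids in which the first $t$ uses are null and the rest are $\Lambda_{P,s}$. Neighbouring hybrids differ at one use, whose input does not depend on $P$ or $s$. Their trace distance is at most $\frac12\|\tau_P\|_1$, averaged over the classical record. Hölder's inequality gives $\|\tau_P\|_1\le\sqrt{\chi_P}$. The success probability is thus at most $1/(d^2-1)+\frac12M_{\rm coh}\sqrt{K/d}$.

Since $0.9-1/3>1/2$, equation (1) follows.

### Achievability

Suppose that a code stores $n$ qubits, reports a flag $f$, and given $f$ applies the logical Pauli error $\ell$ with probability $p(\ell|f)$. Let $\gamma=\mathbb E_f\sum_\ell p(\ell|f)^2$. If $\gamma\ge2/d^2$, then
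$$M=O(n/\gamma).\tag{5}$$

The protocol is Bell sampling in a random Clifford frame, as in ref. [6]. Send halves of $n$ Bell pairs through the unknown channel. Store the other halves, applying a fresh random Clifford operation before encoding and its inverse after decoding. Given the flag and the frame, the Bell outcome $Q$ has probability $d^{-2}(1+s\,c_P(Q)\,\mu)$. Here $c_P(Q)=\pm1$ is the commutation sign, and $\mu$ is the eigenvalue of the logical channel at a uniformly random non-identity Pauli. Parseval's identity gives
$$\mathbb E\mu^2=\frac{d^2\gamma-1}{d^2-1}\ge\frac\gamma2.$$
For $P\ne P'$, the signs $c_P(Q)$ and $c_{P'}(Q)$ are independent and uniform when $Q$ is uniform. Also $\frac12(\sqrt{1+\mu}+\sqrt{1-\mu})\le1-\mu^2/8$. Hypotheses with different $P$ therefore have Bhattacharyya coefficient at most $1-\gamma/16$. Maximum likelihood over fewer than $2d^2$ hypotheses gives equation (5).

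If the capacity is positive, some code with $m=O(n)$ has entanglement fidelity at least $0.9$ [17]. A Pauli twirl gives $\gamma\ge0.81$, which proves part (a) of the Corollary.

We also use one fact about a uniformly random $[[m,n]]$ stabilizer code. A fixed non-identity Pauli string has trivial syndrome with probability
$$\frac{2^{m+n}-1}{4^m-1}\le2^{n-m}.\tag{6}$$

### An extrapolating polynomial

For $0<u<1$ and an integer $k\ge0$, define
$$q(x)=\sum_{j=0}^k(-1)^j\pi_j\binom xj,\qquad\pi_j=\Pr[\mathrm{Bin}(k,1-u)\ge j].$$
These are the smoothed Good–Toulmin weights used to estimate unseen species [18]. Then $q(0)=1$, and for every integer $x\ge1$
$$u^x\,q(x)^2\le\frac{u^{k+1}}{1-u}.\tag{7}$$

To see this, use $\sum_{j\le i}(-1)^j\binom xj=(-1)^i\binom{x-1}i$ to write
$$q(x)=\sum_i(-1)^i\binom{x-1}i\binom ki(1-u)^iu^{k-i}.$$
This is the coefficient of $\zeta^k$ in $z^{x-1}/(1-u\zeta)$, where
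$$z=1-\frac{(1-u)\zeta}{1-u\zeta}=\frac{1-\zeta}{1-u\zeta}.$$
On the circle $|\zeta|=u^{-1/2}$ we have $|z|=u^{-1/2}$, and the mean of $|1-u\zeta|^{-2}$ is $1/(1-u)$. Parseval's identity gives $q(x)^2u^{-k}\le u^{1-x}/(1-u)$, which is equation (7).

To count terms we use, for $k\ge1$,
$$\Gamma_k(y):=\sum_{j\le k}\binom mjy^j\le\bigl[e(1+ym/k)\bigr]^k.\tag{8}$$
This follows from $\Gamma_k(y)\le t^{-k}e^{tym}$ at $t=k/(k+ym)$. The right side of equation (8) increases with $k$, and $\Gamma_0=1$.

### Zero capacity with extra loss

We prove Theorem 1. Announced loss is the only case to consider, since a decoder can replace lost cells by maximally mixed states.

Let $V:A\to BE$ be a Stinespring isometry of $\mathcal N$. Take an optimal pure input $\psi$ and put $\Psi=V^{\otimes m}\psi$. The decoder specifies a test $T_S$ on $RB_S$ for each set $S$ of kept cells. Their average $T=\mathbb E_ST_S$ is a test on $RB^m$, and $F=\langle\Psi|T|\Psi\rangle$. Put $w=T\Psi$.

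*Damping.* Let $\Delta_j=I-VV^\dagger$ act on cell $j$, and define
$$L=\sum_j\Delta_j,\qquad\Pi_J=\prod_{j\in J}\Delta_j\prod_{j\notin J}(I-\Delta_j).$$
For $j\notin S$, the projector $\Delta_j$ commutes with $T_S$ and annihilates $\Psi$. Thus $\Pi_JT_S\Psi=0$ unless $J\subseteq S$, an event of probability $(1-\delta)^{|J|}$. By Cauchy–Schwarz,
$$\|\Pi_Jw\|^2\le(1-\delta)^{|J|}\,\mathbb E_S\|\Pi_JT_S\Psi\|^2.$$
Summing over $J$ and using $T_S^2\le T_S$ gives
$$\sum_J(1-\delta)^{-|J|}\|\Pi_Jw\|^2\le F.\tag{9}$$

Put $w_0=\Pi_\emptyset w$, so that $\|w_0\|\ge\langle\Psi|w\rangle=F$. Put $v=q(L)w$, with $u=1-\delta$. Then $v-w_0$ is orthogonal to $w_0$, and equations (7) and (9) give
$$\|v-w_0\|^2\le F(1-\delta)^{k+1}/\delta.$$
Suppose that $F\ge64(1-\delta)^{k+1}/\delta$. Then $\|v\|\ge F$, and the normalized states $v$ and $w_0$ are within trace distance $1/8$.

*Decoupling.* This step follows ref. [9]. Write $T=U^\dagger\Phi U$, with $U$ an isometric dilation of the decoder. Then $\Phi U\Psi=|\Phi\rangle\otimes\xi$ with $\|\xi\|^2=F$. A contraction on the receiver's systems can only decrease the marginal on $RE^m$. Hence $w_{RE}\le(I/d)\otimes\xi_E$.

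Next,
$$q(L)=\sum_{|J|\le k}(-1)^{|J|}\pi_{|J|}\prod_{j\in J}\Delta_j.$$
Expanding in matrix units on $B$ writes each $\Delta_j$ as a sum of $b^2$ products of contractions on $B$ and $E$. So $q(L)=\sum_ia_iX_i\otimes Y_i$, with contractions $X_i$ on $B^m$ and $Y_i$ on $E^m$, and $\sum_i|a_i|\le\Gamma:=\Gamma_k(b^2)$. Cauchy–Schwarz gives
$$v_{RE}\le\frac Id\otimes\Gamma\sum_i|a_i|\,Y_i\xi_EY_i^\dagger.$$
The second factor has trace at most $\Gamma^2F$. The normalized state $v$ therefore has $H(R|E)\ge\log_2(dF/\Gamma^2)$.

*Zero capacity.* The normalized state $w_0$ equals $V^{\otimes m}\psi'$ for some input $\psi'$. Its entropy $H(R|E)$ is the coherent information of that input. This is at most zero, because the capacity is the regularized coherent information [17].

At trace distance at most $\epsilon$, conditional entropies differ by at most $2\epsilon n+(1+\epsilon)h_2(\epsilon/(1+\epsilon))$, where $h_2$ is the binary entropy [19]. For $\epsilon=1/8$ this is below $n/4+1$. So $\log_2(dF/\Gamma^2)\le n/4+1$, and for every $k$ we have shown
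$$F\le\max\Bigl\{\frac{64}\delta(1-\delta)^{k+1},\ 2\,\Gamma_k(b^2)^2\,2^{-3n/4}\Bigr\}.$$

Set $l=\log_2(eb^2(1+m/n))$, $\alpha=1/(64l)$ and $k=\lfloor\alpha n\rfloor$. Equation (8) gives
$$\log_2\Gamma_k(b^2)\le\alpha n\bigl(l+\log_2(1/\alpha)\bigr)\le7n/64.$$
Both entries of the maximum are then at most $(64/\delta)e^{-\delta\alpha n}$. This is equation (2). ∎

### Announced loss

We prove Theorem 2. Put $r=(1-\varepsilon)/\varepsilon<1$.

*Overlap of two tests.* We need the no-cloning estimate of ref. [8],
$$\|T_ST_{S'}\|\le2^{|S\cap S'|}/d.\tag{10}$$
For a proof, write $T_S=U^\dagger\Phi_{R\hat R}U$ and $T_{S'}=U'^\dagger\Phi_{R\hat R'}U'$, with separate output spaces. Inserting a basis $|x\rangle$ of the shared qubits gives $UU'^\dagger=\sum_xU_x\otimes U_x'^\dagger$, where $U_x=U|x\rangle$ and $U'_x=U'|x\rangle$. Each term satisfies
$$\Phi_{R\hat R}\,(U_x\otimes U_x'^\dagger)\,\Phi_{R\hat R'}=U_x'^\dagger\,\Phi_{R\hat R}\Phi_{R\hat R'}\,U_x,$$
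and $\|\Phi_{R\hat R}\Phi_{R\hat R'}\|=1/d$.

*Converse.* Take an optimal pure input $\psi$ and tests $T_S$. Let $\xi_i=r^{-1/2}$ if qubit $i$ is kept and $\xi_i=-r^{1/2}$ if it is lost. These variables are independent, with mean zero and variance one. The Fourier coefficients $v_J=\mathbb E_S[\prod_{i\in J}\xi_i\;T_S\psi]$ obey
$$\sum_J\|v_J\|^2=\mathbb E_S\|T_S\psi\|^2\le F,\qquad\|v_\emptyset\|\ge F.$$
With $S'$ an independent copy of $S$, expanding the products below gives
$$C_j:=\sum_J\binom{|J|}j(-r)^{|J|}\|v_J\|^2=\sum_{|I|=j}\mathbb E\Bigl[\prod_{i\in I}(-r\xi_i\xi_i')\prod_{i\notin I}(1-r\xi_i\xi_i')\,\langle T_S\psi|T_{S'}\psi\rangle\Bigr].$$
The factor $1-r\xi_i\xi_i'$ is non-negative, has mean one, and vanishes when $i\in S\cap S'$. Also $\mathbb E|r\xi_i\xi_i'|\le1$. Only pairs with $S\cap S'\subseteq I$ contribute, so equation (10) gives $|C_j|\le\binom mj2^j/d$.

Take the polynomial $q$ with $u=r^2$. Then
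$$\sum_Jq(|J|)(-r)^{|J|}\|v_J\|^2=\sum_{j\le k}(-1)^j\pi_jC_j.$$
The right side is at most $\Gamma_k(2)/d$. On the left, the empty set contributes at least $F^2$. By equation (7), the other terms total at most $Fr^{k+1}/\sqrt{1-r^2}$ in modulus. Solving the quadratic inequality gives
$$F\le\frac{r^{k+1}}{\sqrt{1-r^2}}+\sqrt{\frac{\Gamma_k(2)}d}.$$

Fix $\nu\in(0,1)$ and take $k=\lfloor(1-\nu)n/\log_2(m/n)\rfloor$. Equation (8) gives $\log_2\Gamma_k(2)\le(1-\nu+o(1))n$, so the second term is negligible. Letting $\nu\to0$ and using equation (1) proves both lower bounds in equation (3).

*Inner code.* Arrange $2^lt$ qubits in $2^l$ groups of size $t$. As in ref. [6], encode the $l$-qubit basis state $|x\rangle$ as one excitation spread uniformly over group $x$.

Suppose that $t_x$ qubits of group $x$ are kept. One Kraus operator of the loss maps $|x\rangle$ to $\sqrt{t_x/t}\,|\tilde x\rangle$, where the $|\tilde x\rangle$ are orthonormal single-excitation states. All other Kraus operators leave the kept qubits in the vacuum. If $t_{\min}=\min_xt_x>0$, the filter $\sum_x\sqrt{t_{\min}/t_x}\,|x\rangle\langle\tilde x|$ restores the input exactly. It succeeds with probability $t_{\min}/t$, whatever the input.

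Fix $\varepsilon'\in(\varepsilon,1)$. By Hoeffding's inequality and a union bound, $t=O(l)$ makes the average success probability at least $1-\varepsilon'$. After discarding some successes at random, the block is an exact erasure channel on $l$ qubits with loss $\varepsilon'$. Taking $l=n$ in equation (5) gives the protocol with $m=O(n2^n)$ mentioned after Theorem 2.

*Outer code.* Choose
$$l=\lfloor\log_2(m/n)-\log_2\log_2n\rfloor,\qquad j=\lceil(n+1)/l\rceil,\qquad N=\lceil j/(2\varepsilon'-1)\rceil.$$
The $N$ blocks occupy $O(n2^l)\le m$ qubits for large $n$. Encode into them with a random $[[Nl,n]]$ stabilizer code.

Let $i=\lfloor(N-j)/2\rfloor$. By equation (6), a given loss of $i$ blocks is uncorrectable with probability at most $4^{il}2^{n-Nl}\le1/2$. Some code therefore corrects at least half of these patterns. With $r'=(1-\varepsilon')/\varepsilon'$, exactly $i$ blocks are lost with probability
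$$r'^{\,N-2i}\binom Ni(1-\varepsilon')^i\varepsilon'^{\,N-i}=\Omega\bigl(r'^{\,j}/\sqrt N\bigr),$$
since $i=(1-\varepsilon')N+O(1)$ and $N-2i\le j+1$.

The decoder knows when it has succeeded, and otherwise outputs the maximally mixed state. Both $F$ and $\gamma$ are thus $\Omega(r'^{\,j}/\sqrt N)$. Equation (5) and the limit $\varepsilon'\to\varepsilon$ complete the proof. ∎

### Reversing the order of two operators

From now on $V:A\to BE$ dilates $\mathcal M$ itself, and $\Pi=VV^\dagger$. Call two operators $X,X'$ on $BE$ a *reversed pair* if
$$V^\dagger O_1XO_2V=V^\dagger O_2X'O_1V\qquad\text{for all operators }O_1,O_2\text{ on }B.\tag{11}$$
This reversal plays the part of transposition in converses of PPT type [11,12]. By bilinearity, $X^{\otimes m}$ and $X'^{\otimes m}$ form a reversed pair for $V^{\otimes m}$.

Let $\psi$ be any input, purified if necessary by a system on which nothing acts, and put $\Psi=V^{\otimes m}\psi$. For a Hermitian operator $O$ on $RB^m$, define $f(X)=\langle\Psi|OX^{\otimes m}O|\Psi\rangle$. Then
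$$|f(X)|\le\|X\|^m\,\mathrm{tr}(\rho O^2),\qquad|f(X)|\le\|X'\|^m\,\mathrm{tr}\bigl[(I\otimes\sigma)O^2\bigr].\tag{12}$$

The first bound is immediate. For the second, write $O=\sum_{ij}|i\rangle\langle j|\otimes O_{ij}$ and $\Psi=\sum_i|i\rangle\otimes\Psi_i$ in a basis of $R$. Equation (11) gives
$$f(X)=\sum_{ijl}\langle\Psi_i|O_{ij}X^{\otimes m}O_{jl}|\Psi_l\rangle=\sum_{ijl}\langle O_{lj}\Psi_i|X'^{\otimes m}|O_{ij}\Psi_l\rangle.$$
Now apply Cauchy–Schwarz and $\sum_{ijl}\|O_{ij}\Psi_l\|^2=\mathrm{tr}[(I\otimes\sigma)O^2]$.

Note also that $f(\Pi)=\|\Pi^{\otimes m}O\Psi\|^2\ge(\mathrm{tr}\,\rho O)^2$. In the next two subsections we interpolate between the bounds of equation (12) to obtain, for all $m$, $R$, $\psi$ and $O$,
$$(\mathrm{tr}\,\rho O)^2\le\bigl(\mathrm{tr}\,\rho O^2\bigr)^{1-\omega}\bigl(\mathrm{tr}[(I\otimes\sigma)O^2]\bigr)^{\omega}.\tag{13}$$
We first show that this implies equation (4).

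*Fidelity.* Take $O$ to be an optimal test. Since $O^2\le O$, equation (13) gives $F^2\le F^{1-\omega}d^{-\omega}$.

*The quantity $K$.* The state $\rho^{\otimes N}$ is an output of $mN$ cells, so equation (13) applies to it. Pinch it with the spectral projectors of $\Sigma=I\otimes\sigma^{\otimes N}$, and call the result $\bar\rho$. For fixed $\rho$, the number $\nu_N$ of these projectors is polynomial in $N$. The pinching inequality $\rho^{\otimes N}\le\nu_N\bar\rho$ [20] gives
$$K(\rho)^N\le\nu_N^2\,\mathrm{tr}(\bar\rho Z),\qquad Z=\bar\rho\,\Sigma^{-1},\qquad0\le Z\le d^N.$$
Let $O_t$ be the spectral projector for $Z>t$, and put $P_t=\mathrm{tr}(\bar\rho O_t)$. Since $O_t$ commutes with $\Sigma$, we have $\mathrm{tr}(\rho^{\otimes N}O_t)=P_t$ and $\mathrm{tr}(\Sigma O_t)\le P_t/t$. Equation (13) gives $P_t\le t^{-\omega}$, so
$$\mathrm{tr}(\bar\rho Z)=\int_0^{d^N}P_t\,dt\le\frac{d^{N(1-\omega)}}{1-\omega}.$$
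Taking $N$-th roots yields $K\le d^{1-\omega}$. The bounds on $M$ and $M_{\rm coh}$ follow from equation (1).

### Antidegradable memories

We prove Theorem 3(a). The Choi matrix of $\mathcal M$ is positive definite, so we may choose Kraus operators that form a basis of the operators $A\to B$. The linear map
$$\mathcal L(B)\otimes A\to BE,\qquad O\otimes\phi\mapsto OV\phi,\tag{14}$$
is then a bijection. Indeed, suppose that $\sum_{xy}|x\rangle\langle y|\otimes\phi_{xy}$ maps to zero. For each $x$, the functional $G\mapsto\sum_y\langle y|G|\phi_{xy}\rangle$ vanishes on all Kraus operators, so every $\phi_{xy}=0$. The dimensions of the two spaces agree.

Consequently every bilinear map $\mathcal L(B)\times\mathcal L(B)\to\mathcal L(A)$ has the form $V^\dagger O_1XO_2V$ for a unique $X$. In particular $\Pi$ has a reversed partner $\Pi'$. Setting $O_1=I$ or $O_2=I$ in equation (11) shows that $\Pi'V=V$ and $V^\dagger\Pi'=V^\dagger$. Thus $\Pi'=I\oplus Y$ with respect to the range of $V$ and its orthogonal complement.

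Let $\widetilde{\mathcal N}:A\to BB'$ be a symmetric extension of $\mathcal N$. Then $(1-\delta)\widetilde{\mathcal N}+\delta\mathcal D$ is a symmetric extension of $\mathcal M$ with positive definite Choi matrix. Let $\tilde V$ dilate it, and define
$$J(OV\phi)=(O\otimes I)\tilde V\phi,\qquad J'(OV\phi)=(I\otimes O)\tilde V\phi.$$
Both maps are isometries, because both marginals are $\mathcal M$. The contraction $W=J^\dagger J'$ satisfies
$$V^\dagger O_1WO_2V=\tilde V^\dagger(O_1\otimes O_2)\tilde V.$$
By symmetry, $W$ is its own reversed partner. Since $JV=J'V$, it has the form $I\oplus W_\perp$.

We claim that $\|W_\perp\|<1$. If $\|Wx\|=\|x\|$, then $J'x$ lies in the range of $J$. The map (14) for $\tilde V$ is injective, and $\mathcal L(B)\otimes I$ meets $I\otimes\mathcal L(B')$ only in the scalars. Hence $x$ lies in the range of $V$, which proves the claim.

For complex $z$, consider the reversed pair
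$$X_z=(1-z)\Pi+zW=I\oplus zW_\perp,\qquad X_z'=I\oplus\bigl[(1-z)Y+zW_\perp\bigr].$$
The first operator is a contraction on the whole unit circle. The second is a contraction on an arc around $z=1$, covering some fraction $\omega\in(0,1)$ of the circle. This arc depends only on $\mathcal M$.

The function $z\mapsto f(X_z)$ is a polynomial, so $\log|f(X_0)|$ is at most the mean of $\log|f(X_z)|$ over the circle. Use the second bound of equation (12) on the arc and the first elsewhere. Since $X_0=\Pi$, this proves equation (13). ∎

### Depolarizing memories

We prove Theorem 3(b). With $\sigma_a$ the four Pauli matrices, take
$$V\phi=\sum_a\sqrt{p_a}\,\sigma_a\phi\otimes|a\rangle,\qquad C=\sum_a\sigma_a\otimes|a\rangle\langle a|.$$
For a one-qubit Pauli $P$,
$$CPV\phi=P\phi\otimes e_P,\qquad e_P=\sum_a\sqrt{p_a}\,c_P(\sigma_a)|a\rangle.$$
The $e_P$ are unit vectors with pairwise inner products $\eta$. For an operator $x$ on $E$, the operator $X=C(I\otimes x)C$ satisfies
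$$V^\dagger PXQV=\langle e_P|x|e_Q\rangle\,PQ.$$

The three vectors $e_P-\eta e_I$, for $P\ne I$, are orthogonal to $e_I$. Their Gram matrix has eigenvalue $\alpha_1=(1-\eta)(1+3\eta)$ on $(1,1,1)$ and $\alpha_2=1-\eta$ on its complement. Let $x(y_1,y_2)$ act as $1$ on $e_I$, as $y_1$ on the sum of the three vectors, and as $y_2$ on their differences. Its norm is $\max\{1,|y_1|,|y_2|\}$. Its matrix elements involving $e_I$ do not depend on $y_1,y_2$. For distinct $P,Q\ne I$,
$$\langle e_P|x|e_P\rangle=\eta^2+\frac{\alpha_1y_1+2\alpha_2y_2}3,\qquad\langle e_P|x|e_Q\rangle=\eta^2+\frac{\alpha_1y_1-\alpha_2y_2}3.$$

Distinct non-identity Paulis anticommute. Reversal therefore preserves the first expression and negates the second. For $(y_1,y_2)=(-z,z)$, the reversed partner has
$$y_2'=g-hz,\qquad-y_1'=(1-c)z+c\,y_2',\qquad c=\frac2{1+3\eta}\in(0,1).$$
The resulting family $X_z$ has $X_0=\Pi$ and is contractive for $|z|\le1$. Its partner is contractive when, in addition, $|g-hz|\le1$.

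For $1/2<\eta<2/3$ we have $g>1$, $1<h<2$ and $g<1+h$. The last inequality is equivalent to $(3\eta-2)(2\eta+1)<0$. So the triangle exists, and the circles $|z|=1$ and $|g-hz|=1$ meet at $e^{\pm i\varphi_1}$. The region
$$\Omega=\{z:|z|<1,\ |g-hz|>1\}$$
contains $0$ and lies to the left of their common chord. The first bound of equation (12) holds without the factor $\|X\|^m$ on its outer arc. The second holds without the factor $\|X'\|^m$ on its inner arc.

The angle that the chord subtends at $z$ is a bounded harmonic function on $\Omega$. By the inscribed angle theorem, it equals $\varphi_1$ on the outer arc and $\varphi_1+\varphi_g$ on the inner arc. At $z=0$ it equals $2\varphi_1$. The harmonic measure of the inner arc at $0$ is therefore $\varphi_1/\varphi_g$, which is below one because $g>1$. The maximum principle for $\log|f(X_z)|$ gives equation (13) with this value of $\omega$. ∎

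### Random stabilizer codes

We prove Proposition 4. The convex function $\theta\mapsto\sum_ap_a(2p_a)^\theta$ equals one at $\theta=0$ and has negative slope there. At $\theta=1$ it equals $(1+\lambda_X^2+\lambda_Y^2+\lambda_Z^2)/2>1$. So the root $\theta$ exists, and the slope at the root is positive.

Under the tilted probabilities $p_a(2p_a)^\theta$, the variable $\log_2(2p_a)$ thus has a mean $\mu\in(0,1)$ and positive variance. Put $m=\lceil n/\mu\rceil$, and let $p_e$ be the probability of the $m$-qubit error $e$. By the central limit theorem, $\log_2(2^mp_e)$ lies in $[n,n+\sqrt n]$ with tilted probability bounded away from zero. Undoing the tilt gives
$$\Pr\bigl[p_e\ge2^{n-m}\bigr]\ge2^{-\theta n-O(\sqrt n)}.$$

Use a random $[[m,n]]$ code with the syndrome as the flag. If $Q_e$ is the probability of the syndrome of $e$, then $\gamma\ge\sum_ep_e^2/Q_e$. Equation (6) gives $\mathbb EQ_e\le p_e+2^{n-m}$. By Jensen's inequality,
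$$\mathbb E\gamma\ge\sum_e\frac{p_e^2}{p_e+2^{n-m}}\ge\frac12\Pr\bigl[p_e\ge2^{n-m}\bigr].$$
Some code attains this average. Equation (5) bounds $M$, and maximum-likelihood correction gives $F\ge\gamma$. ∎
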